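\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{Risk-Constrained Kelly in Arbitrary Finite Markets:\\
A Necessary and Sufficient Condition for Support Invariance}
\author{Claude}
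\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bettor who divides unit wealth between cash and finitely many bets with arbitrary nonnegative returns on a finite state space. For mutually exclusive bets with an overround, Long proved that a CRRA bettor subject to the drawdown surrogate
\[
\E_p W^{-\lambda}\le 1,\qquad \lambda>0,
\]
holds exactly the assets of the Kelly portfolio. We determine all arbitrage-free finite markets in which this is true for every belief and all parameter values. The answer is a finite rank condition on the polytope of attainable wealth vectors. When it holds, the Kelly support is shared by every smooth strictly risk-averse bettor under any finite, strictly feasible system of smooth convex loss constraints. It also contains the support of every positive portfolio that is undominated in second-order stochastic dominance. When the condition fails, some risk-constrained CRRA bettor buys an asset that Kelly rejects, on an open set of beliefs.

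Logarithmic utility is exceptional: its invariant markets form a strictly larger class, which we also characterize. As an application, a menu of event bets is invariant at all prices if and only if it is laminar or is drawn from two crossing events and their complements. A four-state example shows the drawdown constraint adding a parlay to the portfolio.
\end{abstract}

\section{Introduction}

Busseti, Ryu, and Boyd \cite{BRB} control the drawdown of a Kelly bettor \cite{Kelly} by a convex constraint that makes sense for any menu of bets. Long \cite[Theorem 4.1]{LongRisk} showed that for one menu this constraint has no influence on which bets are placed. If the bets are on mutually exclusive outcomes, the book has an overround, and a unique-prefix hypothesis holds, then every constrained bettor with constant relative risk aversion (CRRA) has the Kelly support. His proof orders the outcomes by likelihood ratio, and he notes that it extends to other smooth utilities and penalties \cite[Remark 4.2]{LongRisk}. No such ordering is available once bets overlap or have several payoff levels. We ask exactly which markets have the invariance property.

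Our approach treats a support as a face $F$ of the polytope of attainable wealth vectors. The face divides the states into \emph{cells}, on which all its portfolios are constant. While the optimizer stays in $F$, a change of preferences only rescales the bettor's state prices cell by cell. A new bet enters when this rescaling makes it profitable. We show that this is excluded precisely by a counting condition: whenever $F$ is a facet of $G$ and both are Kelly faces for some beliefs, there are $k\ge1$ cells of $F$ that carry $k$ linearly independent zero-cost trades of $G$.

The closest earlier results are \cite{LongRisk} and Long's theorem on unconstrained betting on independent events \cite{LongSupport}. The latter paper credits the unconstrained single-event case to Smoczynski and Miles. These are sufficient conditions for particular menus. Conditional-mean conditions of the kind used below go back to Ross's work on fund separation \cite{Ross}. For a fixed belief, the property that a set of assets serves all risk-averse investors is stochastic spanning \cite{AHPT}. A related theory concerns convex sets on which one point minimizes a whole class of convex functions. It is governed by submodularity \cite{HS,Fujishige,SU}, and in betting terms it concerns state prices that do not depend on the utility. Support invariance can hold while the state prices move (see Section~\ref{sec:example}), so it needs a different criterion.

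We prove the following.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=*]
\item In every finite market, the counting condition is necessary and sufficient for support invariance across smooth utilities and risk constraints. In an arbitrage-free market it is already forced by the CRRA programs of \cite{LongRisk}, even if one asks only that they never add an asset (Theorem~\ref{thm:main}).
\item Under the same condition, no constraint that respects second-order dominance can add an asset. The constraint need not be smooth or convex. A bound on expected maximum drawdown is one example.
\item For logarithmic utility with the drawdown surrogate, we find the exact condition for invariance in arbitrage-free markets. It is strictly weaker (Theorem~\ref{thm:log}).
\item We classify the event menus that are invariant at all prices. For laminar menus we extend both the support theorem and the scalar calibration equation of \cite{LongRisk} to all prices and all CRRA parameters.
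\end{enumerate}

The proofs use only standard facts about polytopes, convex optimization, stochastic dominance and analytic continuation. Section~\ref{sec:model} introduces the model and Section~\ref{sec:count} the counting condition. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:log} treats logarithmic utility. Section~\ref{sec:events} deals with event menus, and Section~\ref{sec:example} works out an example.

\section{Model and preliminary observations}
\label{sec:model}

Let $\Omega=\{1,\dots,n\}$. Products, quotients and functions of vectors in $\R^n$ are taken coordinatewise, and \emph{positive} means positive in every coordinate. A \emph{belief} is a positive probability vector $p$. A \emph{market} is a list of return vectors $r_0,\dots,r_d\in\R^n_{\ge0}$, where $r_0=\one$ is cash. Portfolios are nonnegative weights with sum $1$, so the attainable wealth vectors form the polytope
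\[
P:=\conv\{r_0,\dots,r_d\}.
\]
The market is \emph{arbitrage-free} if some belief $\pi$ satisfies $\pi\cdot r_j\le1$ for all $j$. The model of \cite{LongRisk} is $r_i=\one_{\{i\}}/q_i$, which is arbitrage-free exactly when $\sum_iq_i\ge1$.

For $\gamma,\lambda>0$, the risk-constrained program is
\begin{equation}
\label{eq:primal}
\max\bigl\{\E_pU_\gamma(W):\ W\in P,\ W>0,\ \E_pW^{-\lambda}\le1\bigr\},
\qquad U_\gamma(w):=\int_1^w x^{-\gamma}\,dx.
\end{equation}
The constraint forces $W_i\ge p_i^{1/\lambda}$, so the feasible set is compact. It is also convex and contains $\one$. Hence there is a unique optimizer $W^{\gamma,\lambda}(p)$. We write $K(p)$ for the Kelly wealth, the unique maximizer of $\E_p\log W$ on $P$.

\begin{definition}[Support]
For $W\in P$, let $F(W)$ be the face of $P$ whose relative interior contains $W$, and put $\supp W:=\{j:r_j\in F(W)\}$.
\end{definition}

Thus $j\in\supp W$ exactly when some portfolio producing $W$ gives asset $j$ positive weight. Cash counts as an asset. Each face is the convex hull of the assets it contains, so inclusion of supports is the same as inclusion of faces. When the $r_j$ are affinely independent, as in the overround model of \cite{LongRisk}, the portfolio is unique and this is its usual support.

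\begin{definition}[Prices and efficient faces]
For a nonempty face $F$, possibly $P$ itself, put
\[
N(F):=\{m\in\R^n_{>0}:\ m\cdot w\le1\text{ on }P,\ \ m\cdot w=1\text{ on }F\}.
\]
For $m\in N(F)$, let $T(m):=\{w\in P:m\cdot w=1\}$, a face containing $F$. We call $F$ \emph{efficient} if it contains a positive vector and $N(F)\ne\emptyset$.
\end{definition}

The first-order condition for the Kelly wealth is $p/K\in N(F(K))$. Consequently, for an efficient face $F$,
\begin{equation}
\label{eq:inverse}
m\in N(F),\quad W\in\ri F
\quad\Longrightarrow\quad
mW\text{ is a belief and }K(mW)=W.
\end{equation}
The efficient faces are therefore exactly the faces $F(K(p))$.

\begin{definition}[Stationary and undominated wealth]
Fix $p$ and a positive $W\in P$. We call $W$ \emph{stationary} if, for some continuous strictly decreasing $h:(0,\infty)\to(0,\infty)$, the \emph{price}
\begin{equation}
\label{eq:price}
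m:=\frac{p\,h(W)}{\E_p[h(W)W]}
\end{equation}
belongs to $N(F(W))$. Write $W'\succeq W$ if $\E_p(t-W')_+\le\E_p(t-W)_+$ for all real $t$. Equivalently, $\E_pu(W')\ge\E_pu(W)$ for all nondecreasing concave $u$. We call $W$ \emph{undominated} if no $W'\in P\setminus\{W\}$ satisfies $W'\succeq W$.
\end{definition}

Stationarity says that $W$ maximizes $\E_p\int_1^Wh$ over the positive vectors of $P$. Note also that $W'\succeq W$ forces $\min W'\ge\min W$. The next lemma shows which programs these notions cover.

\begin{lemma}[Optimizers]
\label{lem:opt}
Let $U$ be increasing and strictly concave on $(0,\infty)$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item Let $U$ be $C^1$, and let $\psi_1,\dots,\psi_l$ be $C^1$, convex and nonincreasing. Suppose some positive vector of $P$ satisfies all the constraints $\E_p\psi_a(W)\le\kappa_a$ strictly. Then every positive maximizer of $\E_pU(W)$ under these constraints is stationary.
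\item Let $\mathcal A$ be a set of positive vectors of $P$ such that $W\in\mathcal A$, $W'\in P$ and $W'\succeq W$ imply $W'\in\mathcal A$. Then every maximizer of $\E_pU(W)$ on $\mathcal A$ is undominated. In particular, stationary vectors are undominated.
\item The vector $W=W^{\gamma,\lambda}(p)$ is stationary, with
\[
h(w)=w^{-\gamma}+sw^{-\lambda-1},\qquad s\ge0,\qquad s\,(\E_pW^{-\lambda}-1)=0.
\]
If $\max_j\E_pr_j\le1$, then $W=K(p)=\one$. On the set where $\max_j\E_pr_j>1$, the vector $W$ differs from $\one$ and is continuous in $(p,\gamma,\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the KKT theorem, with $h=U'-\sum_a\eta_a\psi_a'$ and $\eta_a\ge0$. For (b), suppose $W'\succeq W$ and $W'\ne W$. Then $(W+W')/2\succeq W$, and this midpoint has strictly larger expected utility than $W$.

In (c), the first case follows from Jensen's inequality, with $s=0$. If $\E_pr_j>1$, then $\one+\varepsilon(r_j-\one)$ is strictly feasible and better than cash for small $\varepsilon>0$, so the KKT theorem applies. Locally in the parameters, the feasible sets lie in one compact set of positive vectors. Limits of feasible points are feasible. Strictly feasible points are dense in the feasible set and remain feasible for nearby parameters. Hence limits of optimizers are optimizers, and uniqueness gives continuity.
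\end{proof}

We also use the unconstrained form of the last argument. Let $u_t(w)$ be jointly continuous, increasing and strictly concave in $w$, with $u_t(w)\to-\infty$ as $w\downarrow0$, locally uniformly in $t$. Then the maximizer of $\E_pu_t(W)$ over a face containing a positive vector is unique, positive, and continuous in $(p,t)$.

\section{Cells, trades, and the counting condition}
\label{sec:count}

Let $F$ be an efficient face. Put $V_F:=\spn F$ and $Z_F:=\spn(F-F)$. Elements of $Z_F$ are the \emph{trades} of $F$. For every $m\in N(F)$,
\[
Z_F=\{v\in V_F:m\cdot v=0\}.
\]
For $D\subseteq\Omega$, let $Z_F(D)$ be the space of trades that vanish outside $D$.

States $i,i'$ lie in the same \emph{cell} of $F$ if $w_i=w_{i'}$ for all $w\in F$. The \emph{refund set}
\[
O_F:=\{i:w_i=1\text{ for all }w\in F\}
\]
is either empty or a single cell. A point $W\in\ri F$ is \emph{generic} if it takes different values on different cells and equals $1$ only on $O_F$. Generic points exist, since this excludes finitely many proper affine subspaces of the affine hull of $F$. For positive $m$, we write $\E_m[v\mid F]$ for the vector obtained by replacing $v$ on each cell by its $m$-weighted average there.

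\begin{definition}[Counting condition]
A \emph{step} is a pair $(F,G)$ of efficient faces in which $F$ is a facet of $G$. It satisfies the \emph{counting condition} if
\begin{equation}
\tag{C}\label{eq:C}
\dim Z_G(D)\ge k\quad\text{for some union $D$ of $k\ge1$ cells of $F$.}
\end{equation}
\end{definition}

This condition involves neither beliefs nor preferences. It can be checked for a whole market by finitely many linear programs and rank computations.

\begin{example}[The two extreme cases]
\label{ex:complete}
Call $F$ \emph{complete} if $V_F$ contains every vector that is constant on its cells. Then $F$ has $\dim V_F=\dim Z_G$ cells, so \eqref{eq:C} holds with $D=\Omega$.

At the other extreme, let $P=\{\one+\sum_jx_jg_j:0\le x_j\le1\}$, where the $g_j$ are nonzero on disjoint sets of states and each has minimum $-1$. These are conditional bets whose stakes are netted. On an efficient face each $x_j$ is either free or fixed at $0$. A step frees one more $x_j$, and the trade $g_j$ is carried by the single cell $O_F$. So \eqref{eq:C} holds with $k=1$.
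\end{example}

\begin{proposition}[Conditional-mean form]
\label{prop:CR}
A step $(F,G)$ satisfies \eqref{eq:C} if and only if
\begin{equation}
\tag{R}\label{eq:R}
\E_m[V_G\mid F]\subseteq V_F\qquad\text{for every }m\in N(G).
\end{equation}
\end{proposition}

\begin{proof}
Assume \eqref{eq:C} and let $m\in N(G)$. Let $M$ be the space of vectors that are constant on cells of $F$, vanish outside $D$, and are annihilated by $m$. Then $\dim M=k-1$ and $Z_F(D)\subseteq M$. Since $Z_F(D)$ has codimension at most one in $Z_G(D)$, we get $Z_F(D)=M$, and there is an $f\in Z_G(D)\setminus Z_F$. Now $V_G=V_F\oplus\R f$ and $\E_m[f\mid F]\in M\subseteq V_F$. This proves \eqref{eq:R}.

Assume \eqref{eq:R}. Choose $m\in N(G)$ with $T(m)=G$. To obtain one, take any $m_0\in N(G)$ and an inequality $b\cdot w\le\beta$ that is valid on $P$ and tight exactly on $G$, and put
\begin{equation}
\label{eq:expose}
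m=\frac{m_0+\varepsilon b}{1+\varepsilon\beta},\qquad\varepsilon>0\text{ small}.
\end{equation}
Take $r\in G\setminus F$ and set $f:=r-\E_m[r\mid F]$. By \eqref{eq:R}, $f\in Z_G\setminus V_F$. Also $f$ has $m$-average zero on each cell. Let $B_1,\dots,B_k$ be the cells on which $f$ is not identically zero, and let $D$ be their union. For $y\in\R^k$ with $\sum_am(B_a)y_a=0$, define
\[
m^y:=m\Bigl(\one+\sum_{a=1}^k\frac{y_a\,m(B_a)}{\sum_{i\in B_a}m_if_i^2}\,f\one_{B_a}\Bigr).
\]
The vector $m^y$ gives each cell the same mass as $m$, and $m^y\cdot f=0$. So it agrees with $m$ on $V_G=V_F\oplus\R f$. For small $y$ it is positive and keeps the strict inequalities for the assets outside $G$. Hence $m^y\in N(G)$, and \eqref{eq:R} gives
\[
\sum_ay_a\one_{B_a}=\E_{m^y}[f\mid F]\in V_F.
\]
These vectors are annihilated by $m$, so they span a $(k-1)$-dimensional subspace of $Z_F(D)$. Adding $f$ gives $\dim Z_G(D)\ge k$.
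\end{proof}

The next lemma will give sufficiency, and the two after it will give necessity.

\begin{lemma}[Persistence of prices]
\label{lem:persist}
Let $F$ be efficient and $m\in N(F)$. Let $L\supseteq V_F$ be a subspace with $\E_m[V_{T(m)}\mid F]\subseteq L$. Suppose $m'/m$ is constant on cells of $F$ and $m'-m$ annihilates $L$. If $m'$ is close enough to $m$, then $m'\in N(F)$.
\end{lemma}

\begin{proof}
For $w\in T(m)$ we have $(m'-m)\cdot w=(m'-m)\cdot\E_m[w\mid F]=0$. The finitely many assets outside $T(m)$ satisfy $m\cdot r_j<1$, and these inequalities persist near $m$.
\end{proof}

Given a step $(F,G)$, a price $m\in N(G)$ and a vector $r\in G\setminus F$, we use the following notation. For positive $H$, put
\[
\langle u,v\rangle_H:=\sum_i\frac{m_iu_iv_i}{H_i},
\]
and let $\rho_H$ be the unique element of $r+V_F$ orthogonal to $V_F$ in this inner product. By Cramer's rule, $\rho_H$ is a rational function of $H$ with no poles at positive $H$. Since $V_G=V_F\oplus\R\rho_H$, the inclusion in \eqref{eq:R} holds at $m$ as soon as $\E_m[\rho_H\mid F]\in V_F$ for one $H$.

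\begin{lemma}[First variation of the price of an unused bet]
\label{lem:variation}
In this notation, let $W\in\ri F$ and $p=mW$. Suppose $m_t\in N(F)$, and suppose that $H_t:=p/m_t$ satisfies, along some limit in $t$,
\[
H_t\to W,\qquad H_t=v_t+\delta_t\,(g+o(1)),\qquad v_t\in V_F,\quad\delta_t\ne0.
\]
Then $(1-m_t\cdot r)/\delta_t\to\langle\rho_W,g\rangle_W$. If $\delta_t$ takes both signs along the limit, then $\langle\rho_W,g\rangle_W=0$.
\end{lemma}

\begin{proof}
The vector $m-m_t=m(H_t-W)/H_t$ annihilates $V_F$, and $v_t-W\in V_F$. Therefore
\[
1-m_t\cdot r=(m-m_t)\cdot\rho_{H_t}
=\langle\rho_{H_t},H_t-W\rangle_{H_t}
=\delta_t\,\langle\rho_{H_t},g+o(1)\rangle_{H_t}.
\]
This gives the limit. The last assertion follows from $1-m_t\cdot r\ge0$.
\end{proof}

\begin{lemma}[Separation of logarithms]
\label{lem:logs}
Let $F$ be an efficient face containing $\one$, let $W\in\ri F$ be generic, and put $X(t):=\one+t(W-\one)$. Let $c_1,\dots,c_n$ be rational functions without poles in $(0,1]$, and suppose
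\[
\sum_ic_i(t)\log X_i(t)=0\qquad(0<t\le1).
\]
Then $\sum_{i\in B}c_i(1)=0$ for every cell $B\ne O_F$.
\end{lemma}

\begin{proof}
Put $C_B:=\sum_{i\in B}c_i$. The identity reads $\sum_{B\ne O_F}C_B(t)\log(1+tg_B)=0$, where the values $g_B$ of $W-\one$ are distinct and nonzero. Continue it analytically along a loop that avoids all singularities, winds once around $-1/g_B$, and winds around no other branch point. The left side changes by $2\pi\sqrt{-1}\,C_B(t)$. Hence $C_B\equiv0$.
\end{proof}

\section{Risk-constrained support invariance}
\label{sec:main}

We first prove sufficiency for a single belief. The passage from undominated vectors to concave utilities in the proof follows an idea of \cite{DybvigRoss}, in the form given in \cite{DR}.

\begin{proposition}[Invariance at a fixed belief]
\label{prop:fixed}
Fix $p$. Suppose that for every stationary $W$ and every associated price $m$,
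\begin{equation}
\label{eq:fixed}
\E_p[V_{T(m)}\mid F(W)]\subseteq V_{F(W)}.
\end{equation}
Then every stationary vector has support equal to $\supp K(p)$, and every undominated vector has support contained in $\supp K(p)$.
\end{proposition}

\begin{proof}
Let $W$ be stationary with marginal $h$, and let $w_0:=\min W$. We may redefine $h(w)=h(w_0)w_0/w$ for $w\le w_0$. For $t\in[0,1]$ put $h_t(w):=(1-t)/w+th(w)$ and $u_t(w):=\int_1^wh_t$. The maximizer $W_t$ of $\E_pu_t$ on $P$ is stationary, with $W_0=K(p)$ and $W_1=W$. It suffices to show that $F(W_t)$ is locally constant.

Fix $t_0$, let $F:=F(W_{t_0})$, and let $m$ be the price of $W_{t_0}$ formed from $h_{t_0}$. Let $\widehat W_t$ maximize $\E_pu_t$ on $F$, and form $\widehat m_t$ from $h_t$ and $\widehat W_t$ as in \eqref{eq:price}. As $t\to t_0$, we have $\widehat W_t\to W_{t_0}$ and $\widehat m_t\to m$. For $t$ near $t_0$ it follows that $\widehat W_t\in\ri F$, and so $\widehat m_t\cdot w=1$ on $F$. Both $\widehat m_t/p$ and $m/p$ are constant on cells of $F$. In particular $\E_m[\,\cdot\mid F]=\E_p[\,\cdot\mid F]$. Lemma~\ref{lem:persist} with $L=V_F$ now gives $\widehat m_t\in N(F)$. Thus $\widehat W_t$ is optimal on all of $P$, and $F(W_t)=F$.

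Next let $W$ be undominated, and let $S$ be its set of values. Consider the finitely many constraints
\begin{equation}
\label{eq:ssd}
\E_p(t-W')_+\le\E_p(t-W)_+\qquad(t\in S).
\end{equation}
They imply the same inequality for all real $t$. Indeed, both sides vanish for $t\le\min S$. Between consecutive points of $S$, the left side is convex in $t$ and the right side is affine. Beyond $\max S$, the right side has slope $1$ and the left side has slope at most $1$.

So $W$ is the only point of $P$ satisfying \eqref{eq:ssd}, and it trivially maximizes $\E_p\log W'$ under these constraints. The constraints become linear after introducing variables $y_{t,i}\ge\max\{0,t-W_i'\}$, so multipliers exist without a Slater condition. Hence there are $\eta_t\ge0$ such that $W$ maximizes over $P$ the expectation of $\log w-\sum_{t\in S}\eta_t(t-w)_+$.

Replace $x_+$ in this utility by $(x+\sqrt{x^2+\varepsilon})/2$. For $\varepsilon>0$ the maximizer is stationary, so it lies in $F(K(p))$. It converges to $W$ as $\varepsilon\downarrow0$, and faces are closed. Hence $W\in F(K(p))$.
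\end{proof}

The next lemma uses the observation of \cite[\S5.2]{BRB} that the surrogate forces $W\ge\one$ in the limit $\lambda\to\infty$.

\begin{lemma}[Cash obstruction]
\label{lem:cash}
Suppose the market is arbitrage-free and $\supp W^{1,\lambda}(p)\subseteq\supp K(p)$ for all $p$ and $\lambda$. Then every efficient face contains $\one$.
\end{lemma}

\begin{proof}
Write the face as $F=F(K(p))$. It contains $W^{1,\lambda}(p)\ge p^{1/\lambda}$ for every $\lambda$. A limit point as $\lambda\to\infty$ is a vector $w\in F$ with $w\ge\one$. Since $\pi\cdot w\le1$ for some belief $\pi$, we have $w=\one$.
\end{proof}

\begin{theorem}[Characterization of support invariance]
\label{thm:main}
For any finite market, the following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item Every step satisfies the counting condition \eqref{eq:C}.
\item For every belief $p$, every stationary $W$ has $\supp W=\supp K(p)$.
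\item For every belief $p$, every undominated $W$ has $\supp W\subseteq\supp K(p)$.
\end{enumerate}
They imply $\supp W^{\gamma,\lambda}(p)=\supp K(p)$ for all $p,\gamma,\lambda$. If the market is arbitrage-free, they are also equivalent to
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*,start=4]
\item $\supp W^{\gamma,\lambda}(p)\subseteq\supp K(p)$ for all beliefs $p$ and all $\gamma,\lambda>0$,
\end{enumerate}
and they imply that $\supp K(p)$ always contains cash.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Assume (a), and let $W$ be stationary with price $m$. Choose faces
\[
F(W)=F_0\subset F_1\subset\dots\subset F_l=T(m),
\]
each a facet of the next. Each $F_a$ contains $W$ and has $m\in N(F_a)$, so consecutive pairs are steps. Proposition~\ref{prop:CR} gives $\E_m[V_{F_{a+1}}\mid F_a]\subseteq V_{F_a}$. The cells of $F_{a+1}$ refine those of $F_a$, so the tower property yields $\E_m[V_{T(m)}\mid F_0]\subseteq V_{F_0}$. Since $m/p$ is constant on cells of $F_0$, this is \eqref{eq:fixed}. Proposition~\ref{prop:fixed} gives (b) and (c). By Lemma~\ref{lem:opt}(c), statement (b) gives the asserted equality for $W^{\gamma,\lambda}$, and hence (d).

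\emph{Necessity from (b) or (c).} Under either statement, every stationary vector lies in $F(K(p))$. Fix a step $(F,G)$, a price $m\in N(G)$, a vector $r\in G\setminus F$, and a generic $W\in\ri F$. Put $p=mW$, so that $K(p)=W$ by \eqref{eq:inverse}.

Given a cell $B$, choose a smooth function $\chi$ with compact support in $(0,\infty)$ and $\chi(W)=W\one_B$. For small $|t|$, the function $h_t(w):=1/(w+t\chi(w))$ is positive and strictly decreasing. The corresponding optimizer $W_t$ is stationary, so it lies in $F$. It tends to $W$ as $t\to0$, so eventually it lies in $\ri F$ and its price $m_t$ belongs to $N(F)$. Moreover,
\[
p/m_t=\nu_t\bigl(W_t+t\chi(W_t)\bigr),\qquad\nu_t:=\E_p[h_t(W_t)W_t]\to1.
\]
Lemma~\ref{lem:variation}, with $\delta_t=t$ of both signs, gives
\[
0=\langle\rho_W,W\one_B\rangle_W=\sum_{i\in B}m_i(\rho_W)_i.
\]
Thus $\E_m[\rho_W\mid F]=0$. This proves \eqref{eq:R}, and hence (a).

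\emph{Necessity from (d).} Assume (d) in an arbitrage-free market. By Lemma~\ref{lem:cash}, every efficient face contains $\one$. This proves the assertion about cash. Fix a step $(F,G)$, $m\in N(G)$ and $r\in G\setminus F$. Since $\one\in G$, the vector $m$ is a probability vector. The face $\{\one\}$ is complete, so we may assume $F\ne\{\one\}$.

Let $W\in\ri F\setminus\{\one\}$ and $p=mW$. Since $m\cdot W=1$ and $W$ is not constant,
\[
\E_pW^{-1/2}=m\cdot W^{1/2}<1.
\]
Hence $W^{1,1/2}(p)=K(p)=W$. By (d) and continuity, for $\gamma$ near $1$ the vector $W_\gamma:=W^{\gamma,1/2}(p)$ lies in $\ri F$ and satisfies the risk constraint strictly. Its price $m_\gamma\in N(F)$ therefore satisfies
\[
p/m_\gamma=\nu_\gamma(W_\gamma)^\gamma
=\nu_\gamma W_\gamma+(\gamma-1)\bigl(W\log W+o(1)\bigr),
\qquad\nu_\gamma:=\E_p(W_\gamma)^{1-\gamma}\to1.
\]
Letting $\gamma\to1$ from both sides in Lemma~\ref{lem:variation} gives
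\begin{equation}
\label{eq:logidentity}
\sum_im_i(\rho_W)_i\log W_i=0\qquad\text{for all }W\in\ri F\setminus\{\one\}.
\end{equation}
Now take $W$ generic. For $0<t\le1$, the vector $X(t)=\one+t(W-\one)$ lies in $\ri F\setminus\{\one\}$, and $\rho_{X(t)}$ is rational in $t$. Applying Lemma~\ref{lem:logs} to \eqref{eq:logidentity} gives $\sum_{i\in B}m_i(\rho_W)_i=0$ for each cell $B\ne O_F$. The same holds for $O_F$, because $m\cdot\rho_W=\langle\rho_W,W\rangle_W=0$. Again $\E_m[\rho_W\mid F]=0$, and (a) follows.
\end{proof}

\begin{remark}[Failure occurs on an open set]
Suppose (d) fails at $(p,\gamma,\lambda)$, so that $W^{\gamma,\lambda}(p)\notin F:=F(K)$, where $K=K(p)$. By Lemma~\ref{lem:opt}(c), the optimizer stays outside $F$ for nearby beliefs. Use \eqref{eq:expose} to choose $m'\in N(F)$ near $p/K$ with $T(m')=F$. For every belief near $m'K$, the Kelly price is near $m'$, so the Kelly wealth lies in $F$. Thus (d) fails on a nonempty open set of beliefs, with the same $\gamma$ and $\lambda$.
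\end{remark}

\begin{remark}[Path-dependent constraints]
Let $Y_1,\dots,Y_\tau$ be independent copies of the one-period wealth $W$, and put
\[
M:=\min_{0\le a\le b\le\tau}Y_{a+1}\cdots Y_b.
\]
Then $1-M$ is the maximum drawdown over $\tau$ rounds. If $v$ is nondecreasing and concave, so is $v(M)$ as a function of each $Y_a$ separately. Replacing one factor at a time shows that the constraint $\E v(M)\ge\kappa$ is preserved on passing to $W'\succeq W$. By Lemma~\ref{lem:opt}(b), statement (c) covers any collection of such constraints, together with wealth floors and bounds on conditional value at risk. The inclusion may be strict, since a constraint may forbid betting altogether. A bound on the exact \emph{probability} of a drawdown need not respect $\succeq$, and we make no claim about it.
\end{remark}

\section{Logarithmic utility: the refund exception}
\label{sec:log}

The proof of necessity from (d) varied $\gamma$, and this cannot be avoided. When $\gamma=1$, the state price equals the belief in every state where $W_i=1$, whatever the value of $\lambda$. This gives one more conserved quantity, and the next theorem shows that it accounts for the whole difference.

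\begin{theorem}[Logarithmic support invariance]
\label{thm:log}
In an arbitrage-free market, $\supp W^{1,\lambda}(p)=\supp K(p)$ for all $p$ and $\lambda$ if and only if every efficient face contains $\one$ and every step $(F,G)$ satisfies
\begin{equation}
\label{eq:Rlog}
\E_m[V_G\mid F]\subseteq V_F+\R\one_{O_F}\qquad\text{for every }m\in N(G).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cash}, we may assume in both directions that every efficient face contains $\one$. Prices of stationary vectors are then probability vectors. By Lemma~\ref{lem:opt}(c), we need only consider beliefs with $K=K(p)\ne\one$. Since $\E_pK^{-1}=1$, Jensen's inequality gives $W^{1,\lambda}(p)=K$ for $\lambda\le1$.

For $\lambda\ge1$, the price of $W_\lambda:=W^{1,\lambda}(p)$ is
\begin{equation}
\label{eq:logprice}
m_\lambda=p\,\frac{W_\lambda^{-1}+sW_\lambda^{-\lambda-1}}{1+s}.
\end{equation}
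The risk constraint is tight. If $s>0$ this is complementary slackness. If $s=0$, it follows from $\E_pW_\lambda^{-\lambda}\ge(\E_pW_\lambda^{-1})^\lambda=1$. As $W_\lambda\ne\one$, strict Jensen gives $\E_pW_\lambda^{-\lambda-1}>1$. The equation $m_\lambda\cdot\one=1$ therefore determines the multiplier:
\begin{equation}
\label{eq:s}
s=\frac{\E_p[W_\lambda^{-\lambda}-W_\lambda^{-1}]}{\E_pW_\lambda^{-\lambda-1}-1}.
\end{equation}
In particular, $m_\lambda$ is continuous in $(p,\lambda)$.

\emph{Sufficiency.} For efficient faces $F\subseteq F'$ we have $O_{F'}\subseteq O_F$, so $\E_m[\one_{O_{F'}}\mid F]\in\R\one_{O_F}$. The tower argument in Theorem~\ref{thm:main} therefore extends \eqref{eq:Rlog} from steps to all efficient pairs $F\subseteq G$.

Fix $\lambda_0\ge1$, and put $F:=F(W_{\lambda_0})$ and $m:=m_{\lambda_0}$. Since $\one\in F$, the assets in $F$ form a market. Let $\widehat W_\lambda$ and $\widehat m_\lambda$ be the optimizer of \eqref{eq:primal} in this smaller market, with $\gamma=1$, and its price. By Lemma~\ref{lem:opt}(c), $\widehat W_\lambda\in\ri F$ for $\lambda\ge1$ near $\lambda_0$. Then $\widehat m_\lambda\cdot w=1$ on $F$, including at $w=\one$. So \eqref{eq:logprice} and \eqref{eq:s} apply to $\widehat W_\lambda$, and $\widehat m_\lambda\to m$ as $\lambda\to\lambda_0$.

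By \eqref{eq:logprice}, the ratio $\widehat m_\lambda/m$ is constant on cells of $F$, and $\widehat m_\lambda=p=m$ on $O_F$. Lemma~\ref{lem:persist} with $L=V_F+\R\one_{O_F}$ gives $\widehat m_\lambda\in N(F)$. Thus $\widehat W_\lambda$ satisfies the KKT system of the full program, and $W_\lambda=\widehat W_\lambda$. The face $F(W_\lambda)$ is locally constant on $[1,\infty)$, so it equals $F(K)$.

\emph{Necessity.} Fix a step $(F,G)$, $m\in N(G)$ and $r\in G\setminus F$. As before we may assume $F\ne\{\one\}$. Let $W\in\ri F\setminus\{\one\}$ and $p=mW$. By invariance, $W_\lambda\in\ri F$ and $m_\lambda\in N(F)$.

We claim that $m_\lambda\cdot r=1$. Approximate $W$ by points $W'\in\ri G$. For the belief $mW'$ the Kelly face is $G$. By invariance, the constrained optimizer also has face $G$, so its price gives $r$ the value $1$. Continuity in the belief proves the claim.

Put $\varepsilon=\lambda-1$ and let $\varepsilon\downarrow0$. Then $W_\lambda\to W$, and \eqref{eq:s} gives
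\[
\frac s\varepsilon\longrightarrow\alpha:=\frac{-m\cdot\log W}{m\cdot W^{-1}-1}>0.
\]
Inverting \eqref{eq:logprice} and expanding in $s$ yields
\begin{align*}
\frac{p}{(1+s)m_\lambda}=\frac{W_\lambda}{\one+sW_\lambda^{-\lambda}}
&=W_\lambda-sW_\lambda^{-\varepsilon}+s^2W_\lambda^{1-2\lambda}+O(s^3)\\
&=(W_\lambda-s\one)+s\varepsilon\bigl(\log W+\alpha W^{-1}+o(1)\bigr).
\end{align*}
Since $W_\lambda-s\one\in V_F$, Lemma~\ref{lem:variation} and the claim give $\langle\rho_W,\log W+\alpha W^{-1}\rangle_W=0$. After substituting for $\alpha$, this becomes
\[
\sum_im_i\Bigl(\frac{(\rho_W)_i}{W_i}-\kappa(W)\Bigr)\log W_i=0,
\qquad
\kappa(W):=\frac{m\cdot(\rho_WW^{-2})}{m\cdot W^{-1}-1}.
\]
This holds throughout $\ri F\setminus\{\one\}$, where the coefficients are rational in $W$ and have no poles. For generic $W$, Lemma~\ref{lem:logs} shows that $\E_m[\rho_W\mid F]-\kappa(W)W$ vanishes outside $O_F$. It is constant on $O_F$, so \eqref{eq:Rlog} follows.
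\end{proof}

\begin{example}[The logarithmic class is strictly larger]
Let the states be home win, away win and draw. Offer a draw-no-bet wager $r_1=(2,0,1)$ and a bet on the draw $r_2=(0,0,3)$. The uniform belief gives every asset the value $1$, and the efficient faces are those containing cash. The faces $\{\one\}$ and $[\one,r_2]$ are complete. For $F=[\one,r_1]$, the cells are singletons and $r_2=3\one_{O_F}\notin V_F$. So the step $(F,P)$ satisfies \eqref{eq:Rlog} but not \eqref{eq:R}.

Hence the surrogate never changes the support of a logarithmic bettor in this market, although a change of $\gamma$ can. For $p=(\frac12,\frac16,\frac13)$, the Kelly wealth $K=(\frac32,\frac12,1)$ does not use $r_2$. The optimizer $W^{2,1}(p)=3\sqrt K/\sum_i\sqrt{K_i}$ exceeds $1$ on the draw, so it does use $r_2$.
\end{example}

\section{Event menus}
\label{sec:events}

An \emph{event menu} is a family $\mathcal E$ of nonempty proper subsets of $\Omega$. At prices $q_A>0$ it defines the market with returns $\one$ and $r_A=\one_A/q_A$. The menu is \emph{laminar} if any two of its members are nested or disjoint. Two events $A,B$ \emph{cross} if the four sets $A\cap B$, $A\setminus B$, $B\setminus A$ and $(A\cup B)^c$, called their quadrants, are all nonempty.

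\begin{corollary}[Laminar and independent laminar menus]
\label{cor:laminar}
Let $\Omega=\Omega_1\times\dots\times\Omega_l$. Suppose each event of $\mathcal E$ depends on one coordinate, and the events for each coordinate form a laminar family. Then, at any prices and for any product belief, both conclusions of Proposition~\ref{prop:fixed} hold. If $l=1$, every efficient face is complete and the market satisfies Theorem~\ref{thm:main}(a)--(d).
\end{corollary}

\begin{proof}
Let $F$ be efficient, and let $\mathcal E_a$ consist of the events for coordinate $a$ whose bets lie in $F$. We first show $\one\in V_F$. If some $\mathcal E_a$ covers $\Omega$, its maximal members partition $\Omega$, and their indicators sum to $\one$. Otherwise some state lies in none of these events. Since $F$ contains a positive vector, it must then contain cash.

By laminarity, the span $\mathcal V_a$ of $\one$ and the indicators of $\mathcal E_a$ is closed under products. It therefore consists of all functions of coordinate $a$ that are constant on the blocks of some partition of $\Omega_a$. We have $V_F=\sum_a\mathcal V_a$, and the cells of $F$ are the products of blocks. For $l=1$ this says that $F$ is complete. In general, independence gives $\E_p[\one_A\mid F]\in\mathcal V_a$ for any event $A$ depending on coordinate $a$. So \eqref{eq:fixed} holds.
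\end{proof}

With $l=1$ and singleton events, this contains \cite[Theorem 4.1]{LongRisk}, without the overround and prefix hypotheses. For general $l$, it extends the utility invariance of \cite{LongSupport} to nested bets and to risk-constrained bettors.

\begin{theorem}[Classification of event menus]
\label{thm:menus}
For an event menu $\mathcal E$, the following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item Statements (a)--(c) of Theorem~\ref{thm:main} hold at all prices.
\item Statement (d) of Theorem~\ref{thm:main} holds at all arbitrage-free prices.
\item $\mathcal E$ is laminar, or $\mathcal E\subseteq\{A,A^c,B,B^c\}$ for two crossing events $A,B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (c). The laminar case of (a) is Corollary~\ref{cor:laminar}. In the other case, all returns lie in $V:=\spn\{\one,\one_A,\one_B\}$, so $\dim V_F\le2$ for every step $(F,G)$. Since $F$ contains a positive vector, it contains cash or two complementary bets. Hence $V_F$ is spanned by $\one$ and at most one indicator, and $F$ is complete. This proves (a). Theorem~\ref{thm:main} shows that (a) implies (b).

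Assume (b), and suppose $A,B\in\mathcal E$ are neither nested nor disjoint. Given a belief $\pi$ and a subfamily $\mathcal S\subseteq\mathcal E$, set $q_C=\pi(C)$ for $C\in\mathcal S$ and $q_C=1$ otherwise. This market is arbitrage-free, and $T(\pi)$ is the convex hull of cash and the bets in $\mathcal S$.

Suppose $A\cup B=\Omega$, and take $\mathcal S=\{A,B\}$. The vectors $\one,r_A,r_B$ are linearly independent, so $[r_A,r_B]$ is an edge of the triangle $T(\pi)$. It is efficient and omits cash, contradicting Lemma~\ref{lem:cash}. Hence $A$ and $B$ cross.

The space $V$ consists of the vectors that are constant on quadrants with values satisfying $v_{11}+v_{00}=v_{10}+v_{01}$. The only indicators in $V$ are those of $\emptyset,\Omega,A,A^c,B,B^c$. Suppose $\mathcal E$ contains some other event $C$. Then $\pi$ can be chosen so that the conditional probabilities of $C$ on the quadrants violate this linear relation. This is automatic if $C$ is a union of quadrants. Otherwise $C$ splits a quadrant, and its conditional probability there can be varied alone.

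Take this $\pi$ and $\mathcal S=\{A,B,C\}$. Then $G=T(\pi)$ is a tetrahedron with facet $F=\conv\{\one,r_A,r_B\}$, and $\E_\pi[r_C\mid F]\notin V=V_F$. So \eqref{eq:R} fails, contradicting Theorem~\ref{thm:main}.
\end{proof}

Completeness also extends the calibration equation of \cite[Theorem 5.3]{LongRisk}, proved there for $\gamma=1$. The parametrization below is Long's.

\begin{corollary}[Calibration for every CRRA parameter]
Let the menu be laminar, with arbitrary prices. Put $K=K(p)$ and $m=p/K$. For $\theta\ge0$, let $z_i(\theta)\ge1$ be the unique root of
\[
z^{-\gamma}+\theta z^{-\lambda-1}=(1+\theta)\frac{\min K}{K_i},
\]
and set $W(\theta):=z(\theta)/(m\cdot z(\theta))$ and $R(\theta):=\E_pW(\theta)^{-\lambda}$. If $R(0)\le1$, then $W^{\gamma,\lambda}(p)=W(0)$. Otherwise $R(\theta)=1$ has exactly one root $\theta_*$, and $W^{\gamma,\lambda}(p)=W(\theta_*)$.
\end{corollary}

\begin{proof}
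The optimizer $W^*$ has the same complete face $F$ as $K$. Its price agrees with $m$ on $V_F$, so both give each cell the same mass. Both are proportional to $p$ on each cell, so they are equal. Dividing the stationarity equation by its value at a state of least wealth gives $W^*=W(\theta)$ for $\theta=s(\min W^*)^{\gamma-\lambda-1}$. This $\theta$ satisfies $R(\theta)\le1$ and $\theta(R(\theta)-1)=0$.

Conversely, any $\theta\ge0$ with these two properties makes $W(\theta)$ a KKT point of \eqref{eq:primal} with $P$ replaced by $\{W:m\cdot W\le1\}$. That program has at most one optimizer, so $W(\theta)=W^*$. Since $\min z(\theta)=1$, two distinct roots of $R=1$ would share the same $z$. Subtracting their defining equations would give $z^{-\lambda-1}=(\min K)/K=z^{-\gamma}$. Then $z=z(0)$ and $R(0)=1$, which is excluded in the second case.
\end{proof}

\section{Numerical example}
\label{sec:example}

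Theorem~\ref{thm:menus} predicts a failure for two crossing singles together with their parlay. It occurs already for logarithmic utility.

\begin{example}[The risk constraint adds a parlay]
Order the states as $A\cap B$, $A\setminus B$, $B\setminus A$, $(A\cup B)^c$. Take
\[
p=\tfrac1{2080}(775,459,459,387),\qquad
q_A=q_B=\tfrac14,\qquad q_{A\cap B}=0.121,\qquad\gamma=1,\qquad\lambda=2.
\]
Staking $0.35$ on each single and keeping $0.3$ in cash gives
\[
K=(3.1,\,1.7,\,1.7,\,0.3),\qquad p/K=\tfrac1{2080}(250,270,270,1290).
\]
The vector $p/K$ is a probability vector. It gives $A$ and $B$ mass $\frac14$, and gives $A\cap B$ mass $0.12019\ldots<0.121$. So the market is arbitrage-free, $K$ is the Kelly wealth, and the Kelly bettor strictly rejects the parlay.

Now impose the risk constraint, first with the parlay withdrawn. Staking $\frac14$ on each single gives
\[
W=\bigl(\tfrac52,\tfrac32,\tfrac32,\tfrac12\bigr),\qquad
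\E_pW^{-2}=\frac{124+408+1548}{2080}=1.
\]
Formulas \eqref{eq:s} and \eqref{eq:logprice} give
\[
s=\tfrac{60}{209},\qquad m=\tfrac1{559520}(67766,\,72114,\,72114,\,347526).
\]
This probability vector gives $A$ and $B$ mass $\frac14$, so $W$ is optimal among portfolios of cash and singles. The support is unchanged, as Theorem~\ref{thm:menus} requires, although the state prices have moved.

Finally, restore the parlay. If the constrained optimizer did not use it, the optimizer would be $W$. Its price would be $m$, because $m\cdot\one=1$ determines $s$. But $m(A\cap B)=0.12111\ldots>0.121$, which violates optimality. The constrained bettor therefore buys the parlay.
\end{example}

\section{Conclusion}

Whether preferences and risk constraints can change the set of bets is decided by the wealth polytope alone, through the counting condition. In an arbitrage-free finite market there are two cases. If the condition holds, all stationary portfolios share the Kelly support and all undominated portfolios stay inside it. If it fails, some CRRA bettor under the drawdown surrogate leaves that support on an open set of beliefs.

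For logarithmic utility, the conditional-mean form of the condition is relaxed by one vector, the indicator of the refund set. Among event menus, the invariance found by Long for mutually exclusive outcomes holds at all prices for laminar families and for a single pair of crossing binary markets, and for no others.

\end{document}
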